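# Coordinating teams of resources in Stackelberg Security Games: subexponential formulations on minor-free maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stackelberg Security Game in which a defender forms $m$ patrols by combining the resources of $n$ precincts that are linked in a graph. For patrols of two precincts, Bucarey et al. gave an exact mixed integer formulation whose number of constraints is exponential in $n$. They left larger teams and unequal capabilities open. When the graph is planar, or excludes any fixed minor, we give an exact formulation with the same binary variables and size $2^{O(\sqrt m)}$ times a near-linear factor. It allows connected teams of any fixed maximum size, drawn from a fixed number of kinds of precinct. For teams of three, the exponent $\sqrt m$ is optimal among formulations that describe all coverage vectors with these binary variables, if the number of attacker types is fixed. Arbitrary lists of connected teams of bounded size are handled with exponent $\sqrt{m\log m}$. For pairs in an arbitrary graph, we obtain an exact formulation whose size is governed by the treedepth of the subgraphs on $2m$ vertices.

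*Keywords:* OR in Defence, Stackelberg Games, Extended Formulations, Graph Minors

## 1. Introduction

This article asks how small an exact formulation of a Stackelberg Security Game (SSG) can be when each patrol needs several cooperating precincts. Our starting point is the main theorem of Bucarey, Casorrán, Labbé, Ordóñez and Figueroa [6, Theorem 3]. It states that, when precincts cooperate in pairs, the game is modelled exactly by a mixed integer program (BP) containing a blossom inequality for every odd set of at least three precincts.

### 1.1. Motivational Example

Suppose that a post on a mountain pass needs a vehicle, a thermal camera and a dog unit, and that no precinct can spare more than one of these. Three neighbouring precincts must then staff it together. A post on the coast may need only two precincts, whatever their equipment. The first post is outside the pairing model.

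Two features of such problems are not used by (BP). Precincts that share a boundary form a planar graph. Also, there are usually far fewer patrols than precincts: the experiments in [6] reach $n=200$ with $m\le 25$. We exploit both.

### 1.2. Problem statement

Each target lies in a precinct and has a family of admissible teams. A team is a connected set of at most $r$ precincts that contains the precinct of the target. The defender commits to a probability distribution over deployments of $m$ disjoint teams. An attacker of random type observes this distribution and selects a target, breaking ties in favour of the defender. We seek an exact formulation of the resulting Strong Stackelberg Equilibrium (SSE).

The method of [6] depends on polynomial time separation. This cannot extend to $r=3$ unless P = NP, since partitioning a planar graph into connected triples is NP-complete [12].

### 1.3. Literature Review

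Mixed integer models of Bayesian Stackelberg games go back to [28]. Coverage variables were introduced in [17], and [31] links the complexity of an SSE to optimization over the defender's pure strategies. The pairing model is due to [6], whose conclusions propose larger teams and different capabilities as future work. Strategy sets with a convex hull formulation are studied further in [7].

For pairs, two general alternatives to the blossom inequalities are known. Kaibel, Pashkovich and Theis [16] use perfect hashing to describe the matchings with $m$ edges in size $2^{O(m)}n^{O(1)}$. Dynamic programming on a tree decomposition [18, 21] gives size $2^{O(\sqrt n)}$ on planar graphs. Barahona's polynomial formulation [5] concerns perfect matchings of planar graphs. On complete graphs the matching variables require size $2^{\Omega(m)}$ [30], so a subexponential replacement for the blossom inequalities needs an assumption on the graph.

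Our tools come from parameterized algorithms. Baker's layering [3], followed by guessing the solution on a sparse set of layers, gives running times $n^{O(\sqrt k)}$ for solutions of size $k$ [10]. Fomin et al. [13] cover connected patterns in apex-minor-free graphs by subgraphs of small treewidth. Nederlof [27] treats disconnected patterns, including matchings, in planar graphs, and [22] treats minor-free graphs. These three works allow more general patterns than ours, but lose polylogarithmic factors in the exponent. We avoid that loss by applying random separation [8] only near the sparse layers.

### 1.4. Contributions

Let $J$ be the set of targets and $K$ the set of attacker types. In items 1 and 2, the graph belongs to a fixed proper minor-closed class and $r$ is fixed.

1. If admissibility depends on a fixed number of kinds of precinct, the game has an exact formulation of size $2^{O(\sqrt m)}(n+|J|)\log n+O(|J||K|)$ (Theorem 2). This includes the pairing model. For that model it improves both bounds above, since $m\le n/2$. The size is polynomial up to $m=O(\log^2 n)$, compared with $m=O(\log n)$ in [16].
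2. For arbitrary lists of teams, the size is $2^{O(\sqrt{m\log 2m})}$ times a polynomial (Theorem 2).
3. For pairs in any graph, the size is $(2m)^{O(\tau)}$ times a polynomial, where $\tau$ bounds the treedepth of the subgraphs on at most $2m$ vertices (Theorem 3).
4. On planar graphs, in the setting of item 1, an SSE can be computed and sampled exactly in time $2^{O(\sqrt m)}|J|^{|K|}$ times a polynomial (Theorem 4).
5. For planar graphs and teams of three, no description of the coverage vectors improves the exponent $\sqrt m$ (Theorem 5).

Items 1 and 2 rest on a covering theorem with no logarithmic loss (Theorem 1). The results are theoretical, and we report no experiments.

### 1.5. Structure of the Article

Section 2 gives the formulations and Section 3 constructs their ingredients. Section 4 proves equivalence with the game. Section 5 treats computation and sampling, Section 6 proves the lower bound, and Section 7 concludes. The lemmas are proved in the appendices.

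## 2. Problem Formulations

The *size* of a system is its number of variables plus its number of constraints. We assume that $n\ge2$ and that the defender has at least one pure strategy.

### 2.1. Formulations for general SSG

Type $k\in K$ occurs with probability $\pi^k$. If it attacks a protected target $j$, the defender receives $D^k(j|p)$ and the attacker receives $A^k(j|p)$. For an unprotected target they receive $D^k(j|u)$ and $A^k(j|u)$. When $j$ is protected with probability $c_j$, the expected payoffs are

$$D^k_j(\mathbf c)=D^k(j|p)c_j+D^k(j|u)(1-c_j),\qquad A^k_j(\mathbf c)=A^k(j|p)c_j+A^k(j|u)(1-c_j).$$

Let $I$ be the set of pure strategies and let $\chi^i\in\{0,1\}^J$ indicate the targets protected by $i\in I$. The *coverage polytope* is $\mathcal C=\operatorname{conv}\{\chi^i:i\in I\}$. With $M$ at least the range of the payoffs, the SSE is given by

$$\max\ \sum_{k\in K}\pi^kf^k \tag{2.1}$$

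$$\sum_{j\in J}q^k_j=1,\qquad \mathbf q^k\in\{0,1\}^J\qquad \forall k\in K, \tag{2.2}$$

$$f^k\le D^k_j(\mathbf c)+M(1-q^k_j)\qquad\forall j\in J,\ k\in K, \tag{2.3}$$

$$0\le s^k-A^k_j(\mathbf c)\le M(1-q^k_j)\qquad\forall j\in J,\ k\in K, \tag{2.4}$$

together with $\mathbf c\in\mathcal C$. Formulation (D2) of [28] imposes this last condition with one variable for each pure strategy. A formulation is *equivalent* to (D2) if it has the same objective and the same feasible vectors $(\mathbf c,\mathbf q,\mathbf s,\mathbf f)$.

### 2.2. Teams of Resources in a SSG

Let $G=(V,E)$ be the precinct graph. Target $j$ lies in precinct $v(j)$, and $J_v$ is the possibly empty set of targets in $v$. A *team* is a set $T\subseteq V$ with $1\le|T|\le r$ and $G[T]$ connected. Target $j$ has a family $\mathcal T_j$ of admissible teams, all containing $v(j)$. A pure strategy selects $m$ targets and pairwise disjoint admissible teams for them. We consider two ways of specifying the families.

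**Rules.** Each precinct has one of $\kappa$ *kinds*. The *profile* $\rho(T)\in\mathbb Z_+^\kappa$ counts the precincts of each kind in $T$. Target $j$ has an arbitrary set $\Pi_j$ of profiles of total between $1$ and $r$. A team $T\ni v(j)$ is admissible for $j$ exactly when $\rho(T)\in\Pi_j$.

**Lists.** The families are given explicitly, with total length $L=\sum_j|\mathcal T_j|$.

If $G$ has maximum degree $\Delta\ge2$, any lists can be written as rules with $\kappa\le\Delta^{2r}$. To see this, assign kinds greedily so that precincts within distance $2r-2$ have different kinds. A team containing $v(j)$ is then determined by its profile.

The model of [6] is the rule with $r=2$, $\kappa=1$ and $\Pi_j=\{2\}$. Write $J_e=J_u\cup J_v$ for $e=uv$. Let $\delta(v)$ be the set of edges at $v$, and $E(U)$ the set of edges inside $U$. Formulation (BP) consists of (2.1)–(2.4) and

$$\mathbf z,\mathbf g\ge0,\qquad z(E)=m,\qquad \sum_{j\in J_e}g_{ej}=z_e\ \ \forall e,\qquad\sum_{e:\,j\in J_e}g_{ej}=c_j\ \ \forall j, \tag{2.5}$$

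$$z(\delta(v))\le1\ \ \forall v\in V,\qquad z(E(U))\le\frac{|U|-1}{2}\ \ \forall U\subseteq V,\ |U|\ge3\text{ odd}. \tag{2.6}$$

By [6, Lemma 1 and Theorem 3], the projection of (2.5)–(2.6) onto $\mathbf c$ is $\mathcal C$.

### 2.3. The formulation (TEAM)

A *tree system* is a rooted tree in which every node $x$ has at most two children and a finite set $\Omega_x$ of *configurations*. A configuration $\omega\in\Omega_x$ puts a label $\omega(e)$ on each tree edge $e$ at $x$, and carries a vector $\chi(\omega)\in\{0,1\}^J$. A *selection* picks one configuration $\omega_x$ at each node so that the two ends of every edge give it the same label.

We require each selection to determine a pure strategy $i$ with $\chi^i=\sum_x\chi(\omega_x)$. The system then *represents* $i$. The size of the system is $\sum_x|\Omega_x|$.

Take a collection of tree systems on disjoint node sets. Formulation (TEAM) consists of (2.1)–(2.4) and

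$$\boldsymbol\mu\ge0,\qquad\sum_{x\text{ a root}}\ \sum_{\omega\in\Omega_x}\mu_{x\omega}=1, \tag{2.7}$$

$$\sum_{\omega\in\Omega_x:\ \omega(e)=\alpha}\mu_{x\omega}=\sum_{\omega\in\Omega_y:\ \omega(e)=\alpha}\mu_{y\omega}\qquad\text{for each tree edge }e=xy\text{ and label }\alpha, \tag{2.8}$$

$$\mathbf c=\sum_x\sum_{\omega\in\Omega_x}\mu_{x\omega}\,\chi(\omega). \tag{2.9}$$

Its size is linear in the total size of the systems, plus $O(|J||K|)$. The following is the standard passage from dynamic programs to linear programs [18, 21], combined with a disjunction [4]. Its proof is in Appendix A.

**Lemma 1.** *If every pure strategy is represented by some system of the collection, then the projection of (2.7)–(2.9) onto $\mathbf c$ is $\mathcal C$.*

## 3. Algorithms

We first cover all deployments by few subgraphs of small treewidth. We then build tree systems for each subgraph. In this section $G$ belongs to a fixed proper minor-closed class $\mathcal G$, so $|E|=O(n)$. Hidden constants depend only on $\mathcal G$, $r$ and $\kappa$.

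### 3.1. Covering Deployments by Subgraphs of Small Treewidth

A *layering* assigns an integer to each vertex so that adjacent vertices differ by at most one. A graph has *layered treewidth* at most $\ell$ if it has a layering and a tree decomposition whose bags contain at most $\ell$ vertices of each layer. The *torso* of a bag is the subgraph it induces, with its intersection with each adjacent bag completed to a clique. We use two known results.

**(F1)** [11, 29]. There is $\ell=\ell(\mathcal G)$ such that every $G\in\mathcal G$ has a tree decomposition with the following properties. Adjacent bags share at most $\ell$ vertices. Every torso has a set of at most $\ell$ vertices whose deletion leaves layered treewidth at most $\ell$. For planar $G$, one bag suffices, nothing is deleted, and $\ell=3$, with a breadth-first layering of a triangulation of $G$.

**(F2)** [26]. For a set of $N\ge2$ elements and $b\ge1$, there is a family of $2^{O(b)}\log N$ subsets whose intersections with any set of at most $b$ elements include all subsets of that set. Such a *$b$-universal* family can be computed in time $2^{O(b)}N^{O(1)}$.

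Root the decomposition $(B_t)$ of (F1). For each node $t$, define:

- $S_t$, the intersection of $B_t$ with its parent bag, which is empty at the root;
- $V_t$, the union of the bags in the subtree of $t$;
- $A_t$, the union of $S_t$ and the deleted set of the torso, so $|A_t|\le2\ell$;
- $N_t=B_t\setminus A_t$, with its layering $\lambda_t$, and $D_t=V_t\setminus A_t$.

Fix an integer $p\ge2r$ and put $b=\lceil 2r^2(\ell+1)^{r-1}m/p\rceil$.

---

**Algorithm 1** Construction of the family $\mathcal F_p$

**Step 1.** For each residue $i$ modulo $p$ and each node $t$, let $X_t=\{u\in N_t:\lambda_t(u)\equiv i\}$. Let $Y_t$ be the set of vertices at distance at most $r-1$ from $X_t$ in $G[D_t]$.

**Step 2.** Take a $b$-universal family on the set $\{(v,t):v\in Y_t\}$. For each member $P$, put $R_t=X_t\cup\{v:(v,t)\in P\}$. Thus $X_t\subseteq R_t\subseteq Y_t$.

**Step 3.** For each $i$ and $P$, delete from $G$ every edge that, for some $t$, joins $R_t$ to $D_t\setminus R_t$. Add the resulting spanning subgraph to $\mathcal F_p$.

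---

For a planar graph the procedure is easy to picture. Every $p$-th layer is marked. Each precinct near a marked layer receives one bit, which says whether it stays in its slab or joins a thin band around that layer. We never identify the precincts that are actually used. It is enough that their bits are right.

The general case needs the next two lemmas, proved in Appendix B.

**Lemma 2.** *For each vertex $v$, at most $(2r-1)(\ell+1)^{r-1}$ pairs $(i,t)$ satisfy $v\in Y_t$.*

**Lemma 3.** *Every graph in $\mathcal F_p$ has treewidth less than $\ell(p+1)$.*

**Theorem 1.** *Let $G\in\mathcal G$ and $p\ge2r$. The family $\mathcal F_p$ consists of at most $p\,2^{O(1+m/p)}\log n$ spanning subgraphs of treewidth $O(p)$. For any $m$ pairwise disjoint teams, some member of $\mathcal F_p$ contains every edge of $G$ that lies inside one of the teams.*

*Proof.* By Lemma 2, the ground set in Step 2 has $O(n)$ elements. The bound on the number of subgraphs follows from (F2), and the bound on treewidth is Lemma 3.

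Let $Z$ be the union of the teams, so $|Z|\le rm$. By Lemma 2 and averaging, some residue $i$ has at most $b$ pairs $(v,t)$ with $v\in Z\cap Y_t$. Fix this residue. For such a pair, let $T$ be the team containing $v$. Prescribe that $(v,t)\in P$ exactly when the component of $v$ in $G[T\cap D_t]$ meets $X_t$. Some member $P$ of the universal family satisfies all these prescriptions.

Consider any team $T$, any node $t$ and any component of $G[T\cap D_t]$. If the component meets $X_t$, it lies in $Y_t$, because it has at most $r$ vertices. It is then contained in $R_t$. If it avoids $X_t$, none of its vertices is placed in $R_t$. Hence no edge inside $T$ joins $R_t$ to $D_t\setminus R_t$, and Step 3 deletes none of these edges. □

### 3.2. Tree Systems for a Subgraph

A pure strategy *fits* a spanning subgraph $G'$ if each of its teams is connected in $G'$. The following lemmas are proved in Appendix C.

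**Lemma 4.** *Suppose that the teams are given by rules and that $G'$ has treewidth at most $w$, where $w\ge1$. One tree system of size $2^{O(w)}m^2(n+|J|)$ represents every pure strategy that fits $G'$.*

**Lemma 5.** *Suppose that the teams are given by lists and that $G'$ has treewidth at most $w$, where $w\ge1$. There are $O(n)$ tree systems, each of size $(2m)^{O(w)}(n+L)$, that together represent every pure strategy that fits $G'$.*

Lemma 5, and Theorem 3 below, use perfect hashing.

**(F3)** [14]. For every $d\ge1$ there is a family $\mathcal H_d$ of $O(n)$ maps $V\to\{1,\dots,d^2\}$ such that each set of at most $d$ precincts is mapped injectively by some member.

## 4. Problem Equivalence

We can now prove the main result.

**Theorem 2.** *Fix a proper minor-closed class $\mathcal G$ and a maximum team size $r$. For every $G\in\mathcal G$, every $m$ and all payoffs, there is a formulation (TEAM) equivalent to (D2). Its only integer variables are $\mathbf q$, and its size is as follows.*

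*(a) For rules with a fixed number of kinds,*
$$2^{O(\sqrt m)}\,(n+|J|)\log n+O(|J||K|).$$
*This includes the pairing model, and arbitrary lists on graphs of bounded degree.*

*(b) For arbitrary lists,*
$$2^{O(\sqrt{m\log 2m})}\,n(n+L)\log n+O(|J||K|).$$

*Proof.* For (a), take $p=2r+\lceil\sqrt m\rceil$ and build the system of Lemma 4 for each $G'\in\mathcal F_p$. By Theorem 1 there are $2^{O(\sqrt m)}\log n$ systems, each of size $2^{O(\sqrt m)}(n+|J|)$.

For (b), take $p=2r+\lceil\sqrt{m/\log 2m}\,\rceil$ and use Lemma 5. Both $m/p$ and $p\log 2m$ are $O(\sqrt{m\log 2m})$, which gives the stated size.

In both cases, Theorem 1 shows that every pure strategy fits some $G'\in\mathcal F_p$, and is therefore represented. By Lemma 1, (2.7)–(2.9) is equivalent to $\mathbf c\in\mathcal C$. The objective and the remaining constraints are those of (D2). □

In the pairing model, (TEAM) and (BP) describe the same polytope $\mathcal C$. The reduction in size therefore leaves the linear relaxation bound of (BP) unchanged.

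For pairs we can also treat graphs outside minor-closed classes. The *treedepth* of the empty graph is $0$. For a disconnected graph it is the maximum over the components. For a connected graph $F$ it is $\operatorname{td}(F)=1+\min_a\operatorname{td}(F-a)$. It does not increase on taking subgraphs.

Let $\tau\ge\operatorname{td}(G[U])$ for all $|U|\le2m$. We combine hashing, as in [16], with a Sherali–Adams type lift on the colours; see [23] for such lifts of the matching polytope. A *block* is a set of one or two colours from $\{1,\dots,4m^2\}$. Let $\Phi$ consist of all sets of at most $\tau$ pairwise disjoint blocks, and write $\varphi+B$ for $\varphi\cup\{B\}$.

For each $h\in\mathcal H_{2m}$, introduce nonnegative variables $\mathbf z^h\in\mathbb R^E$ and $\boldsymbol\theta^h\in\mathbb R^\Phi$. Set $z^h_e=0$ whenever both ends of $e$ have the same colour. Impose

$$\theta^h_\varphi=\sum_{B\ni a,\ B\cap\bigcup\varphi=\emptyset}\theta^h_{\varphi+B}\qquad\text{for }|\varphi|<\tau\text{ and each colour }a\notin\textstyle\bigcup\varphi, \tag{4.1}$$

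$$\sum_{e:\ h(e)=B}z^h_e=\theta^h_{\{B\}}\quad\text{for }|B|=2,\qquad\sum_h\theta^h_\emptyset=1,\qquad\mathbf z=\sum_h\mathbf z^h. \tag{4.2}$$

**Theorem 3.** *In the pairing model on any graph, replacing (2.6) by (4.1)–(4.2) gives a formulation equivalent to (D2). The new system has size $(2m)^{O(\tau)}n+O(n|E|)$.*

*Proof.* The size bound follows from $|\Phi|\le(16m^4+1)^\tau$.

Given a matching with $m$ edges, choose $h$ injective on its ends. Partition the colours into the images of its edges and singletons. Put $\theta^h_\varphi=1$ when all blocks of $\varphi$ belong to this partition, and let $\mathbf z^h$ be the matching. Set all other new variables to zero. This satisfies (4.1)–(4.2). By convexity, every point of $\mathcal C$ remains feasible.

It remains to derive (2.6). Fix $h$ and omit it from $\boldsymbol\theta^h$. We claim that, if $F$ is a graph on colours outside $\bigcup\varphi$ and $|\varphi|+\operatorname{td}(F)\le\tau$, then

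$$\sum_{B\in E(F)}\theta_{\varphi+B}\le\left\lfloor\frac{|V(F)|}{2}\right\rfloor\theta_\varphi. \tag{4.3}$$

We use induction on $|V(F)|$. The claim is trivial if $F$ has no edges. If $F$ is disconnected, sum over its components. Otherwise $\operatorname{td}(F)\ge2$, and we choose $a$ with $\operatorname{td}(F-a)=\operatorname{td}(F)-1$. For each edge $B\not\ni a$, expand $\theta_{\varphi+B}$ by (4.1) at $a$. The left side of (4.3) becomes

$$\sum_{B'}\Big(\mathbf 1_{B'\in E(F)}\,\theta_{\varphi+B'}+\sum_{B\in E(F-B')}\theta_{\varphi+B'+B}\Big),$$

where $B'$ ranges over the blocks that contain $a$ and avoid $\bigcup\varphi$. Induction applies to $F-B'$ and $\varphi+B'$. If $B'$ is an edge of $F$, then $F-B'$ has $|V(F)|-2$ vertices. Each term is therefore at most $\lfloor|V(F)|/2\rfloor\theta_{\varphi+B'}$. Summing with (4.1) proves (4.3).

By (4.1)–(4.2), for each colour $a$,

$$\sum_{v:\,h(v)=a}z^h(\delta(v))\le\theta_\emptyset. \tag{4.4}$$

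Let $U$ be odd with $|U|\le2m$. If $h$ is not injective on $U$, then (4.4) gives $2z^h(E(U))\le(|U|-1)\theta_\emptyset$. If $h$ is injective on $U$, the same inequality follows from (4.2) and (4.3), with $\varphi=\emptyset$ and $F$ the image of $G[U]$.

Summing over $h$ gives the degree constraints and these blossom inequalities. For $|U|>2m$, the blossom inequality follows from $z(E)=m$. Hence (2.5)–(2.6) hold, and $\mathbf c\in\mathcal C$. □

For example, consider a hereditary class whose $d$-vertex graphs have balanced separators of size $O(d^\beta)$, with $0<\beta<1$. Recursive separation gives $\tau=O(m^\beta)$, so the exponent in Theorem 3 is $O(m^\beta\log 2m)$.

## 5. Sampling a strategy

A solution of (TEAM) can be implemented directly, without first decomposing it into matchings.

---

**Algorithm 2** Sampling from a solution $\boldsymbol\mu$ of (2.7)–(2.9)

**Step 1.** Draw a root $x$ and a configuration $\omega\in\Omega_x$ with probability $\mu_{x\omega}$.

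**Step 2.** Descend its tree. At a node $y$, draw one of the configurations that agree with the label already placed on the parent edge, with probability proportional to $\mu_{y\omega}$.

**Step 3.** Return the pure strategy determined by the selection.

---

Appendix A shows that the resulting coverage is exactly $\mathbf c$.

**Theorem 4.** *Fix $r$ and $\kappa$. For planar $G$, teams given by rules and rational data, an SSE can be computed in time $2^{O(\sqrt m)}|J|^{|K|}$ times a polynomial in the input length. Algorithm 2 samples from its defender strategy exactly.*

*Proof.* For planar graphs the layering in (F1) is computable in polynomial time. By (F2), Algorithm 1 with $p=2r+\lceil\sqrt m\rceil$ takes time $2^{O(\sqrt m)}n^{O(1)}$. For each member of $\mathcal F_p$, a tree decomposition of width $O(\sqrt m)$ can be found within the same bound [19]. The construction in Lemma 4 is explicit, so (TEAM) can be written down in time $2^{O(\sqrt m)}$ times a polynomial.

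As in [9], solve the linear program obtained from each of the $|J|^{|K|}$ values of $\mathbf q$, and keep the best solution. Theorem 2 shows that it gives an SSE. □

## 6. Optimality of the Exponent

The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. For a graph $H$, let $\operatorname{COR}(H)$ be the convex hull of the incidence vectors of the pairs $(X,E(X))$, for $X\subseteq V(H)$.

**(F4)** [1]. For the $N\times N$ grid $H$, the extension complexity of $\operatorname{COR}(H)$ is $2^{\Omega(N)}$.

The reduction below adapts the usual ring gadget for three-dimensional matching.

**Theorem 5.** *For every sufficiently large $m$ there is a planar instance with $O(m)$ precincts and targets, maximum degree five and teams of three, for which $\mathcal C$ has extension complexity $2^{\Omega(\sqrt m)}$. Its teams are given by rules with a constant number of kinds.*

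*Moreover, suppose that the feasible set of a mixed integer linear system projects onto this $\mathcal C$, and that its vector of integer variables takes at most $\Lambda$ values on that set. Then the system has at least $2^{\Omega(\sqrt m)}/\Lambda-1$ inequalities.*

*Proof.* Let $H$ be the largest square grid with $3|E(H)|\le m$. Its side is $\Theta(\sqrt m)$.

For a vertex $u$ of degree $d$, create a cycle $a_{u,1},\dots,a_{u,2d}$ and attach a precinct $b_{u,i}$ to each $a_{u,i}$. The *ring teams* are $\{b_{u,i},a_{u,i},a_{u,i+1}\}$, with indices modulo $2d$. Number the edges at $u$ in cyclic order. For the $i$-th edge $e$, put $b^+_{ue}=b_{u,2i-1}$ and $b^-_{ue}=b_{u,2i}$.

For each edge $e=uv$, create a precinct $o_e$ adjacent to $b^\pm_{ue}$, to $b^\pm_{ve}$ and to a new leaf $o'_e$. Its teams are

$$\{o_e,b^+_{ue},b^+_{ve}\},\qquad\{o_e,o'_e,b^-_{ue}\},\qquad\{o_e,o'_e,b^-_{ve}\}.$$

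Finally, add $m-3|E(H)|$ disjoint paths on three vertices, each of which is a team. Give every team its own target, located in one of its precincts and admitting only that team. The graph is planar and has maximum degree five. By Section 2.2, these lists are rules with a constant number of kinds.

A pure strategy uses at most $d$ ring teams at a vertex of degree $d$, and at most one team at each $o_e$. Together with the added paths, these bounds sum to $m$, so all are attained. Each ring therefore uses either all its even teams or all its odd teams.

Let $X$ be the set of vertices whose ring uses the even teams. The ring at $u$ leaves $b^+_{ue}$ free exactly when $u\in X$, and leaves $b^-_{ue}$ free exactly when $u\notin X$. Thus the first team of $e=uv$ is used exactly when $u,v\in X$. Every set $X$ occurs. Projecting $\mathcal C$ onto the targets of one even team per ring and of the first team of each edge gives $\operatorname{COR}(H)$. The first claim follows from (F4).

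If the mixed integer system has $s$ inequalities, fixing its integer variables writes $\mathcal C$ as a union of at most $\Lambda$ polytopes, each of extension complexity at most $s$. By Balas' theorem [4], the convex hull of this union has extension complexity at most $\Lambda(s+1)$. □

Every coverage vector has a best response, so a formulation equivalent to (D2) projects onto $\mathcal C$. If its only integer variables are $\mathbf q$, then $\Lambda\le|J|^{|K|}$. For fixed $|K|$, the exponent in Theorem 2(a) is therefore optimal.

This also classifies the proper minor-closed classes when $r\ge3$ and $\kappa$ is a sufficiently large constant. A class that omits some planar graph has bounded treewidth, by the grid theorem of Robertson and Seymour. Lemma 4 with $G'=G$ then describes $\mathcal C$ in polynomial size. In every other class, the optimal worst-case size is $2^{\Theta(\sqrt m)}$, up to polynomial factors.

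## 7. Conclusions

On minor-free maps, the blossom inequalities of the pairing model can be replaced by a system whose exponential part depends only on $\sqrt m$. The same construction handles connected teams of bounded size with a bounded number of kinds of precinct. It gives an exact sampler, and its exponent is optimal for teams of three.

Our lower bound uses teams of three, and we make no optimality claim for pairs. For arbitrary lists on graphs of unbounded degree, a factor $\sqrt{\log m}$ separates our upper and lower exponents. We have not treated time schedules or tested the formulations against branch and cut.

## Bibliography

[1] Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., & Seif, J. (2019). Extension complexity of the correlation polytope. *Operations Research Letters*, 47.

[2] Alon, N., Yuster, R., & Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42.

[3] Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41.

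[4] Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89.

[5] Barahona, F. (1993). On cuts and matchings in planar graphs. *Mathematical Programming*, 60.

[6] Bucarey, V., Casorrán, C., Labbé, M., Ordóñez, F., & Figueroa, O. (2021). Coordinating resources in Stackelberg Security Games. *European Journal of Operational Research*, 291.

[7] Bustamante-Faúndez, P., Bucarey, V., Labbé, M., Marianov, V., & Ordóñez, F. (2023). Playing Stackelberg security games in perfect formulations. *Optimization Online*.

[8] Cai, L., Chan, S. M., & Chan, S. O. (2006). Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC*.

[9] Conitzer, V., & Sandholm, T. (2006). Computing the optimal strategy to commit to. In *ACM EC*.

[10] Dorn, F., Fomin, F. V., Lokshtanov, D., Raman, V., & Saurabh, S. (2013). Beyond bidimensionality: Parameterized subexponential algorithms on directed graphs. *Information and Computation*, 233.

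[11] Dujmović, V., Morin, P., & Wood, D. R. (2017). Layered separators in minor-closed graph classes with applications. *Journal of Combinatorial Theory B*, 127.

[12] Dyer, M. E., & Frieze, A. M. (1985). On the complexity of partitioning graphs into connected subgraphs. *Discrete Applied Mathematics*, 10.

[13] Fomin, F. V., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., & Saurabh, S. (2016). Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering. In *FOCS*.

[14] Fredman, M. L., Komlós, J., & Szemerédi, E. (1984). Storing a sparse table with $O(1)$ worst case access time. *Journal of the ACM*, 31.

[15] Grohe, M., Kreutzer, S., & Siebertz, S. (2017). Deciding first-order properties of nowhere dense graphs. *Journal of the ACM*, 64.

[16] Kaibel, V., Pashkovich, K., & Theis, D. O. (2012). Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics*, 26.

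[17] Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., & Tambe, M. (2009). Computing optimal randomized resource allocations for massive security games. In *AAMAS*.

[18] Kolman, P., & Koutecký, M. (2015). Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22.

[19] Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*.

[20] Grohe, M., Kreutzer, S., Rabinovich, R., Siebertz, S., & Stavropoulos, K. (2018). Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics*, 32.

[21] Martin, R. K., Rardin, R. L., & Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38.

[22] Marx, D., Pilipczuk, M., & Pilipczuk, M. (2026). Pattern-sparse tree decompositions in $H$-minor-free graphs. Preprint.

[23] Mathieu, C., & Sinclair, A. (2009). Sherali–Adams relaxations of the matching polytope. In *STOC*.

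[24] van den Heuvel, J., Ossona de Mendez, P., Quiroz, D., Rabinovich, R., & Siebertz, S. (2017). On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics*, 66.

[25] Cygan, M., et al. (2015). *Parameterized Algorithms*. Springer.

[26] Naor, M., Schulman, L. J., & Srinivasan, A. (1995). Splitters and near-optimal derandomization. In *FOCS*.

[27] Nederlof, J. (2020). Detecting and counting small patterns in planar graphs in subexponential parameterized time. In *STOC*.

[28] Paruchuri, P., Pearce, J. P., Marecki, J., Tambe, M., Ordóñez, F., & Kraus, S. (2008). Playing games for security: An efficient exact algorithm for solving Bayesian Stackelberg games. In *AAMAS*.

[29] Robertson, N., & Seymour, P. D. (2003). Graph minors XVI. Excluding a non-planar graph. *Journal of Combinatorial Theory B*, 89.

[30] Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64.

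[31] Xu, H. (2016). The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. In *ACM EC*.

## Appendix A. Proof of Lemma 1

The indicator vector of a selection satisfies (2.7)–(2.8), and (2.9) then gives the coverage of the strategy it determines. By convexity, the projection contains $\mathcal C$.

Conversely, run Algorithm 2 on a feasible $\boldsymbol\mu$. We claim that $\omega$ is drawn at $x$ with probability $\mu_{x\omega}$. This holds at the roots. Suppose that it holds at $x$, and let $y$ be a child of $x$. The probability of placing label $\alpha$ on $xy$ is the left side of (2.8). The normalizing constant in Step 2 is the right side. Hence Step 2 is well defined whenever it is reached, and the claim holds at $y$.

The expected coverage of the returned strategy is thus the right side of (2.9). Therefore $\mathbf c\in\mathcal C$. □

## Appendix B. Proofs of Lemmas 2 and 3

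We first record that

$$|\lambda_t(u)-\lambda_t(u')|\le\operatorname{dist}_{G[D_t]}(u,u')\qquad\forall u,u'\in N_t. \tag{B.1}$$

Indeed, consider a path in $G[D_t]$ between vertices of $N_t$. Each maximal subpath outside $N_t$ lies in $V_{t'}\setminus S_{t'}$ for a single child $t'$. Its two neighbours on the path lie in $S_{t'}$, which is a clique of the torso. Consecutive $N_t$-vertices on the path are therefore adjacent in the torso, which proves (B.1).

*Proof of Lemma 2.* The count below follows the idea used for weak colouring numbers in [20]. Let $\operatorname{top}(u)$ be the highest node whose bag contains $u$. Then $V_t\setminus S_t$ consists of the vertices whose top lies in the subtree of $t$, and all their neighbours lie in $V_t$. A *jump* goes from a node $t$ to $\operatorname{top}(u)$ for some $u\in S_t$. There are at most $\ell$ jumps from each node, and each leads to an ancestor.

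Suppose that $v\in Y_t$ for some residue. There is then a path $v=v_0,\dots,v_d\in N_t$ in $G[D_t]$ with $d\le r-1$. Put $t_0=\operatorname{top}(v)$. Put $t_{a+1}=\operatorname{top}(v_{a+1})$ if $v_{a+1}\in S_{t_a}$, and $t_{a+1}=t_a$ otherwise. By induction, $v_0,\dots,v_a\in V_{t_a}\setminus S_{t_a}$, and $t_a$ is the top of one of these vertices.

The path lies in $V_t\setminus S_t$, so $t_d$ is in the subtree of $t$. Also $t=\operatorname{top}(v_d)$ is in the subtree of $t_d$. Hence $t=t_d$, and $t$ is reached from $\operatorname{top}(v)$ in at most $r-1$ jumps. This leaves at most $(\ell+1)^{r-1}$ possible nodes $t$.

Fix one of them. By (B.1), the vertices of $N_t$ within distance $r-1$ of $v$ in $G[D_t]$ occupy at most $2r-1$ layers. Thus $v\in Y_t$ for at most $2r-1$ residues. □

*Proof of Lemma 3.* Let $G'\in\mathcal F_p$. We prove the following statement by induction from the leaves. For every node $t$ and every $Z\subseteq V_t$, the graph $G'[Z]$ has a tree decomposition with bags of size at most $\ell(p+1)$, one of which contains $Z\cap S_t$.

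Put $Z^0=Z\setminus R_t$ and $Z^1=Z\cap(R_t\cup A_t)$. These sets cover $Z$ and intersect in $Z\cap A_t$. By Step 3, no edge of $G'$ joins $Z^0\setminus A_t$ to $Z^1\setminus A_t$.

The set $Z^0\cap N_t$ avoids the layers congruent to $i$. By (B.1) and $p\ge2r$, the set $Z^1\cap N_t\subseteq Y_t$ avoids the layers congruent to $i+r$. Fix $\epsilon\in\{0,1\}$. Each component of the torso induced on $Z^\epsilon\cap N_t$ therefore spans at most $p-1$ layers. By (F1), this induced graph has a tree decomposition with bags of size at most $\ell(p-1)$. Add $Z\cap A_t$ to all its bags, which then have size at most $\ell(p+1)$.

For each child $t'$, the set $Z^\epsilon\cap S_{t'}$ is a clique of the torso, so it lies in one of these bags. Apply the induction hypothesis to $Z^\epsilon\cap V_{t'}$. Attach the resulting decomposition to that bag, through its own bag containing $Z^\epsilon\cap S_{t'}$. This yields a tree decomposition of $G'[Z^\epsilon]$.

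Finally, join the decompositions for $\epsilon=0$ and $\epsilon=1$ through bags containing $Z\cap A_t$. Since $S_t\subseteq A_t$, the statement holds at $t$. Taking the root and $Z=V$ proves the lemma. □

## Appendix C. Proofs of Lemmas 4 and 5

We use a standard normalization of tree decompositions [25]. By duplicating bags and dropping vertices one at a time, we may assume that the tree is rooted and binary and that each node *handles* at most one item. Each vertex is handled at the highest node containing it. Each edge that needs handling is handled at one node containing both its ends. The width is unchanged, and the number of nodes is linear in the number of items.

*Proof of Lemma 4.* Let $\sigma\le(\kappa+1)^r$ be the number of profiles of total at most $r$. We encode strategies by local decisions.

- An edge of $G'$ is either unused, or is oriented and carries a nonzero profile of total at most $r$.
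- A precinct $v$ chooses either nothing, or a target $j\in J_v$ and a profile in $\Pi_j$.

The *exits* of $v$ are its outgoing arcs and its chosen target. Call the decisions *valid* if exactly $m$ targets are chosen and each precinct $v$ satisfies one of two conditions:

1. It has no entering arc and no exit.
2. It has exactly one exit, whose profile is $\rho(\{v\})$ plus the sum of the profiles entering $v$.

Under valid decisions, the total of the profile strictly increases along consecutive arcs. The precincts satisfying condition 2 therefore form disjoint trees directed towards the precincts that chose targets. The profile at each root is the profile of its tree. So valid decisions determine a pure strategy. Conversely, a strategy that fits $G'$ gives valid decisions: take a spanning tree of each team in $G'$, rooted at the precinct of its target.

Take a normalized tree decomposition of $G'$ that handles all vertices and edges. The *state* of a node summarizes the decisions handled in its subtree. It records the number of chosen targets. For each precinct in the bag, it also records the sum of the entering profiles and the profile of the exit, which is zero if there is none. We discard states with more than $m$ targets or a profile of total above $r$. At most $(m+1)\sigma^{2(w+1)}$ states remain.

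A configuration consists of the states of the children and the decision for the handled item. These determine the state of the node by addition. We require that:

- the resulting state is retained, and no precinct receives two exits;
- a precinct handled at the node satisfies condition 1 or 2;
- at the root, the number of targets is $m$.

Label each tree edge with the state of its lower end. Let $\chi(\omega)$ indicate the target chosen in $\omega$, if any.

Every edge at $v$ is handled below the node that handles $v$, so the test at that node sees all relevant decisions. Selections thus correspond to valid decisions. There are $O(n)$ nodes. An edge has at most $2\sigma$ decisions and a precinct $v$ has at most $1+\sigma|J_v|$. The total size is $2^{O(w)}m^2(n+|J|)$. □

*Proof of Lemma 5.* We use the following bound on weak colouring numbers [24]. There is $\gamma=\gamma(\mathcal G,r)$ such that $V$ has a linear order with this property: for each $u$, at most $\gamma$ vertices $a$ are the smallest vertex of some path of length less than $r$ from $u$ to $a$. From this order we form a sparse cover, as in [15], and then apply colour coding [2].

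Keep only the listed teams that are connected in $G'$. Call the smallest precinct of a team its *head*. Let $W_a$ consist of $a$ and all retained teams with head $a$. Then $G'[W_a]$ is connected, and each precinct belongs to at most $\gamma$ of the sets $W_a$.

Let $F$ be the graph on $V$ in which distinct $a,a'$ are adjacent when $W_a\cap W_{a'}\ne\emptyset$. In a tree decomposition of $G'$, replace each bag by the set of all $a$ for which $W_a$ meets it. Since each $W_a$ is connected, this is a tree decomposition of $F$, with bags of size at most $\gamma(w+1)$. Normalize it so that it handles the vertices.

Fix $h\in\mathcal H_{rm}$. Each precinct $a$ chooses either nothing, or a target $j$ and a retained team $T\in\mathcal T_j$ with head $a$. Its *code* is $\emptyset$ in the first case and $h(T)$ in the second. We require exactly $m$ nonempty choices, and disjoint codes at adjacent vertices of $F$.

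If two chosen teams shared a precinct, their heads would be adjacent and their codes would share its colour. The chosen teams are therefore disjoint, their targets are distinct, and they form a pure strategy. Conversely, a pure strategy that fits $G'$ uses at most $rm$ precincts. It satisfies the requirements for any $h$ injective on those precincts, and (F3) supplies such an $h$.

A configuration at a node specifies:

- a code of at most $r$ colours for each vertex of the bag, disjoint on adjacent vertices of $F$;
- the choice of the handled vertex, if any, consistent with its code;
- the number of nonempty choices in the subtree of each child.

The count at the node is obtained by addition. It must be at most $m$, and equal to $m$ at the root. Label each tree edge with the codes of the vertices common to its two bags and the count at its lower end. Let $\chi(\omega)$ indicate the chosen target, if any.

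Selections correspond to the choices described above. There are at most $((rm)^2+1)^r$ codes, $O(n)$ nodes, and $n+L$ choices in total. Each of the $O(n)$ systems thus has size $(2m)^{O(w)}(n+L)$. □
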